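# Coresets for Fair Clustering with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair clustering, each of $\ell$ protected groups must hold a prescribed share of every cluster. When the groups overlap, the known coresets treat each combination of memberships separately, so their size can be exponential in $\ell$. Whether a linear dependence is possible has been open. We show that it is possible in Euclidean space. For given fairness bounds and fractional assignments, we construct an $\epsilon$-coreset of size $\ell\cdot2^{O(k\epsilon^{-2}\log(k/\epsilon))}$ with no violation of fairness. We also prove a lower bound of $2^{\Omega(\min\{\ell,k/\epsilon^2\})}$ for $k\ge3$, so the exponent is optimal up to its logarithm. In general metrics the answer is negative, and size $2^{\Omega(\ell)}$ is necessary. Finally, a small violation of the group counts allows a size that is polynomial in $k/\epsilon$ and nearly linear in $\ell$. The proofs build on the "dual coreset" idea from Wasserstein distributionally robust optimization.

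## 1 Introduction

Clustering is often applied to data about people, and an unconstrained solution may leave a protected group almost absent from some clusters. **Fair clustering** [6, 2, 3] prevents this by bounding the share of each group in each cluster. A person has many attributes, so the groups usually overlap.

Let $P$ be a multiset of $n$ points in a metric space, with nonempty groups $G_1,\dots,G_\ell\subseteq P$. Put $G_0=P$, and let $g_j$ be the indicator of $G_j$. An *assignment* $\sigma$ sends a fraction $\sigma_i(x)\ge0$ of each point $x$ to the $i$-th center, with $\sum_i\sigma_i(x)=1$. For weights $v\in\mathbb R_{\ge0}^P$ and centers $C=(c_1,\dots,c_k)$, define
$$M_{ij}(v,\sigma)=\sum_xv(x)\sigma_i(x)g_j(x),\qquad \mathrm{cost}_v(C,\sigma)=\sum_{x,i}v(x)\sigma_i(x)\,\mathrm{dist}(x,c_i)^z .$$
Here $z=1$ gives $k$-median and $z=2$ gives $k$-means. Given bounds $\beta_j\le\alpha_j$, the assignment is **fair** for $v$ if
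$$\beta_jM_{i0}(v,\sigma)\le M_{ij}(v,\sigma)\le\alpha_jM_{i0}(v,\sigma)\qquad\text{for all }i\in[k],\ j\in[\ell].$$
We write $\mathrm{cost}_v(C)$ for the least cost of a fair assignment. The input has unit weights, denoted by $w$. Assignments are fractional throughout, as in [5, 10].

**Definition 1 ($\epsilon$-coreset).** A vector $v\in\mathbb R^P_{\ge0}$ is an $\epsilon$-coreset if $\mathrm{cost}_v(C)\in(1\pm\epsilon)\,\mathrm{cost}_w(C)$ for every $C$. Its size is the number of its nonzero entries.

The existing constructions follow Huang, Jiang and Vishnoi [9]. They split $P$ by *type*, meaning the set of groups containing a point, and build a capacitated coreset for each type. The size is then proportional to the number $\Gamma$ of types, which can be $2^\ell$. The factor multiplying $\Gamma$ has been improved repeatedly [1, 5, 10, 15, 16], but $\Gamma$ has remained. Bandyapadhyay, Fomin and Simonov [1, Section 3.1.2] raised the problem of obtaining a size linear in $\ell$.

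These constructions are *universal*: they preserve the optimal cost under every prescribed matrix $M$. That property forces exponential size. Take one point of each type with $\lfloor\ell/2\rfloor$ groups, and let the first cluster be a single point. Its row of $M$ can be realized only by points of the same type.

The problem therefore remains in two forms: for the fair objective itself, and for universal coresets that may perturb $M$ slightly. In both, the coreset must discard most types, although a rare type may be the cheapest way to balance a cluster.

### 1.1 Our Contribution

Huang, Huang, Liu and Ding [11] compress a Wasserstein robust objective by dualizing its global constraint and confining the queries to a bounded region. We carry this idea over to fairness constraints. The dual is a plain sum over the points, so the types no longer need separate treatment.

**- Linear size without violation.** In $\mathbb R^d$ we obtain size $\ell\cdot(k/\epsilon)^{O(k\min\{d,\epsilon^{-2}\})}$ (Theorem 2). To our knowledge, this is the first bound that is subexponential in $\ell$.

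**- A nearly matching lower bound.** Let $\mu=\min\{\ell,k/\epsilon^2\}$, with $k\ge3$ and $\epsilon$ below an absolute constant. Theorems 2 and 3, together with the known bound $\Gamma\cdot\mathrm{poly}(k/\epsilon)$ [10], place the optimal Euclidean size between
$$\max\{\ell,\ 2^{\Omega(\mu)}\}\qquad\text{and}\qquad \ell\cdot2^{O(\mu\log(k/\epsilon))}.$$
In general metrics, size $2^{\Omega(\ell)}$ is needed already for $k=3$ and constant $\epsilon$.

**- Polynomial size with small violation.** If the counts of each group $G_j$ may change by $\epsilon|G_j|$ in total, there is a universal coreset of size nearly linear in $\ell$ (Theorem 4). The dependence is logarithmic when every group contains a constant fraction of $P$.

### 1.2 Other Related Works

Fair coresets were introduced by Schmidt, Schwiegelshohn and Sohler [17]. The closest recent work is by Prabhu, Schwiegelshohn, Shyam and Waingarten [15], who analyze capacitated coresets through the dual of min-cost flow. Their dependence on $k$ is nearly linear, and [16] gives optimal Euclidean bounds. Applied through the reduction of [9], both still pay the factor $\Gamma$.

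Several of our tools are borrowed. Carathéodory's theorem is a known route to exact coresets [12], and its unbiased randomized form is the idea of the cube method [8]. Grouping the scales of small cost appears in [5]. Our rounding of centers combines the perceptron argument with the nearest-point device of terminal embeddings [13]. The lower bound uses the basis-vector geometry of [7].

## 2 Preliminaries

We treat $z\ge1$ as a constant and assume $\epsilon\le1/10$. Write $\langle v,\phi\rangle=\sum_xv(x)\phi(x)$. We say that $v$ **agrees with $w$ on $\phi$** if $\langle v,\phi\rangle=\langle w,\phi\rangle$.

**Assumption 1 (Feasibility).** $\beta_jn\le|G_j|\le\alpha_jn$ for all $j\in[\ell]$.

Without it, no fair assignment exists. Let $f(x)\in\mathbb R^{2\ell}$ have the entries $g_j(x)-\alpha_j$ and $\beta_j-g_j(x)$. Cluster $i$ is fair exactly when $\sum_xv(x)\sigma_i(x)f(x)\le0$, so linear programming duality gives the following.

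**Proposition 1 (Strong duality).** For every $v\ge0$ and every $C$,
$$\mathrm{cost}_v(C)=\sup_{\lambda_1,\dots,\lambda_k\in\mathbb R^{2\ell}_{\ge0}}\langle v,h(C,\lambda,\cdot)\rangle,\qquad h(C,\lambda,x)=\min_i\{\mathrm{dist}(x,c_i)^z+\lambda_i^\top f(x)\}.$$
The supremum is attained when it is finite.

Empty clusters are fair, and so are unions of fair clusters. This gives our first claim.

**Claim 1 (Merging).** Duplicating a center does not change $\mathrm{cost}_v$, and deleting a center does not decrease it.

**The anchors.** Until the end of Section 4, let $P\subset\mathbb R^d$. Let $A=\{a_1,\dots,a_k\}$ be a constant-factor solution of the unconstrained problem. We call its points *anchors*.

**Claim 2 ([2, 3]).** $\mathrm{cost}_w(A)=O(\mathrm{cost}_w(C))$ for every $C$.

*Proof.* In an optimal fair assignment to $C$, move cluster $i$ to the anchor nearest to $c_i$. A point $x$ of this cluster now travels at most $2\,\mathrm{dist}(x,c_i)+\mathrm{dist}(x,A)$. ∎

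Splitting a point into weighted copies does not change any fair cost, and copies can be merged at the end. We split the points according to an optimal fair assignment to $A$, and discard unused anchors. Then $P$ is partitioned into fair clusters $P_t$ of weights $W_t>0$. For $x\in P_t$, let $a(x)=a_t$ and $\rho(x)=\|x-a_t\|$. Define
$$R_v(C)=\mathrm{cost}_v(C)^{1/z},\qquad b(C)=\Big(\sum_tW_t\,\mathrm{dist}(a_t,C)^z\Big)^{1/z}.$$

**Claim 3.** If $v$ agrees with $w$ on $\rho^z$ and on all $g_j\mathbf 1_{P_t}$ with $0\le j\le\ell$, then $|R_v(C)-b(C)|\le\langle w,\rho^z\rangle^{1/z}$.

*Proof.* Under $v$, each $P_t$ is fair and has weight $W_t$. For the upper bound, send $P_t$ to the center nearest to $a_t$. For the lower bound, use $\mathrm{dist}(a(x),C)\le\|x-c_i\|+\rho(x)$. Minkowski's inequality finishes both cases. ∎

If $\rho\equiv0$, Claim 3 and Carathéodory's theorem give an exact coreset of size $k(\ell+1)$. Otherwise we rescale the distances so that $\langle w,\rho^z\rangle=1$. Claim 2 then gives $R_w(C)=\Omega(1)$ for all $C$.

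Finally, if there are now $n_0$ points, we split each $x$ into $\max\{1,\lceil n_0w(x)\rho(x)^z\rceil\}$ equal copies. The resulting $n_1\le2n_0$ points satisfy
$$n_1w(x)\rho(x)^z\le2.\tag{1}$$
We also write $\Delta(x,c)=\|x-c\|+\rho(x)$. Note that $\Delta(x,c)\ge\|a(x)-c\|\ge\mathrm{dist}(c,A)$.

## 3 From Fair Coresets to Dual Coresets

We first identify the scales at which a center can matter. Let $\theta=\epsilon/(14k^2)$. Consider the distribution of $\rho$ under the probability weights $w\rho^z$, and take its quantiles at the positive multiples of $\theta^{2z}$. They cut $(0,\infty)$ into open intervals, called *gaps*, each of mass at most $\theta^{2z}$.

The **critical radii** are these quantiles, the nonzero distances between anchors, and the numbers $W_t^{-1/z}$. A radius $r>0$ is **idle** if $[\theta^2r,r/\theta]$ contains no critical radius. Put
$$\mathcal J=\{\lfloor\log_2r\rfloor: r>0\text{ is not idle}\},\qquad \mathcal C(\mathcal J)=A\cup\{c\notin A:\lfloor\log_2\mathrm{dist}(c,A)\rfloor\in\mathcal J\}.$$
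Then $|\mathcal J|=(k/\epsilon)^{O(1)}$.

**Definition 2 (Dual coreset).** Let $\mathcal N$ be a finite set of $k$-tuples of centers. For each $C\in\mathcal N$, fix optimal primal and dual solutions $\sigma^C,\lambda^C$ for $w$. A vector $v\ge0$ is a dual coreset for $\mathcal N$ if it agrees with $w$ on the following *test functions*, where $0\le j\le\ell$:

1. $\rho^z$, all $g_j\mathbf 1_{P_t}$, and $\rho^z\mathbf 1[\rho\in I]$ for every gap $I$;
2. for each $C\in\mathcal N$, the functions $h(C,\lambda^C,x)$ and $\sum_i\sigma_i^C(x)\|x-c_i\|^z$, and all $\sigma^C_i(x)g_j(x)$.

Each query contributes only $k(\ell+1)+2$ equations, whatever the number of types.

**Lemma 1 (Exactness on $\mathcal N$).** A dual coreset satisfies $\mathrm{cost}_v(C)=\mathrm{cost}_w(C)$ for all $C\in\mathcal N$.

*Proof.* The assignment $\sigma^C$ has the same matrix $M$ and the same cost under $v$ as under $w$. Hence $\mathrm{cost}_v(C)\le\mathrm{cost}_w(C)$. Conversely, Proposition 1 gives $\mathrm{cost}_v(C)\ge\langle v,h(C,\lambda^C,\cdot)\rangle=\mathrm{cost}_w(C)$. ∎

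The next lemma removes all dependence on $n$. Its proof and the other omitted proofs are in Appendix A.

**Lemma 2 (Boundedness of the query region).** If $b(C)\le1/\epsilon$, there is $\bar C\in\mathcal C(\mathcal J)^k$ such that
$$R_v(\bar C)+1\in(1\pm\epsilon)(R_v(C)+1)$$
for every dual coreset $v$, including $v=w$.

It remains to round the centers in $\mathcal C(\mathcal J)$. We measure the effect of replacing $c$ by $c'$ through the *excess*
$$e_{c,c'}(x)=\Big(\big|\|x-c\|-\|x-c'\|\big|-6\epsilon\Delta(x,c)\Big)_+ .$$
Rounded centers may use one additional coordinate.

**Theorem 1 (Sufficiency of dual coresets).** Let $\pi$ map $\mathcal C(\mathcal J)$ into a finite set $F\subset\mathbb R^{d+1}$, and let $v$ be a dual coreset for $F^k$. Suppose that
$$\langle u,e_{c,\pi(c)}^z\rangle\le\epsilon^z/k\qquad\text{for all }c\in\mathcal C(\mathcal J)\text{ and }u\in\{w,v\}.\tag{2}$$
Then $v$ is an $O(\epsilon)$-coreset.

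*Proof.* If $b(C)>1/\epsilon$, Claim 3 gives $|R_v(C)-R_w(C)|\le2=O(\epsilon)R_w(C)$.

Otherwise take $\bar C$ from Lemma 2, and let $u\in\{w,v\}$. For every assignment $\sigma$, Minkowski's inequality, (2) and $\langle u,\rho^z\rangle=1$ give
$$\big|\mathrm{cost}_u(\pi(\bar C),\sigma)^{1/z}-\mathrm{cost}_u(\bar C,\sigma)^{1/z}\big|\le6\epsilon\big(\mathrm{cost}_u(\bar C,\sigma)^{1/z}+1\big)+\epsilon .$$
The set of fair assignments does not depend on the positions of the centers. Therefore $R_u(\pi(\bar C))+1\in(1\pm7\epsilon)(R_u(\bar C)+1)$.

By Lemma 1, the left side is the same for $w$ and $v$. Lemma 2 now gives
$$|R_v(C)-R_w(C)|=O(\epsilon)(R_w(C)+1)=O(\epsilon)R_w(C).$$
Taking $z$-th powers completes the proof. ∎

## 4 The Construction of Fair Dual Coresets

Random sampling would give (2), but it would not satisfy the equations of Definition 2 exactly. Carathéodory's theorem would satisfy the equations, but it could concentrate the weight on points of large excess. We obtain both properties by applying an unbiased Carathéodory reduction to whole samples instead of single points.

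### 4.1 The Construction Algorithm

A *sample* $(x_1,\dots,x_s)$ consists of independent uniform draws from the $n_1$ points. Its weight vector is $\frac{n_1}s\sum_tw(x_t)\mathbf 1_{x_t}$. The set $F$ is built from a pilot sample by the following lemma.

**Lemma 3 (Rounding).** Let $Z\subseteq P$, let $0<\xi\le1/10$, and let $\mathcal J$ be any finite set of integers. There are an explicit set $F\subset\mathbb R^{d+1}$ with
$$|F|\le(|\mathcal J|+1)\big((|Z|+k)/\xi\big)^{O(\min\{d,\xi^{-2}\})}$$
and a map $\pi:\mathcal C(\mathcal J)\to F$ such that
$$\big|\|x-c\|-\|x-\pi(c)\|\big|\le5\xi\Delta(x,c)\qquad\text{for all }x\in Z\cup A.$$
Here $\rho=0$ at the anchors.

> **Algorithm 1: Fair Dual Coreset Construction**
>
> **Input:** $P$, the groups, the bounds $\alpha,\beta$, and $k,\epsilon$.
>
> 1. Compute the anchors, split the points, and compute $\mathcal J$. Let $s$ be as in Lemma 4 below.
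> 2. Draw a pilot sample $Z$ of size $s$. Obtain $F$ from Lemma 3 with $\xi=\epsilon$.
> 3. Solve the fair assignment program and its dual for every $C\in F^k$. Let $\phi_1,\dots,\phi_Q$ be all the test functions.
> 4. Identify the points with $\mathbb Z_{n_1}$, and draw a new sample $(x_1,\dots,x_s)$. For $r\in\mathbb Z_{n_1}$, let $v_r$ be the weight vector of $(x_1+r,\dots,x_s+r)$, and set $p_r=1/n_1$.
> 5. While $p$ has more than $Q+1$ nonzero entries:
>    - Find $\delta\ne0$, supported on these entries, with $\sum_r\delta_r=0$ and $\sum_r\delta_r\langle v_r,\phi_q\rangle=0$ for all $q$.
>    - Move $p$ to a random endpoint of the segment $\{p+t\delta\ge0\}$, with probabilities that preserve its expectation.
>
> **Output:** $v=\sum_rp_rv_r$.

### 4.2 Theoretical Analysis

Call a pair $(c,c')\in\mathcal C(\mathcal J)\times\mathbb R^{d+1}$ *close* if $\big|\|a-c\|-\|a-c'\|\big|\le5\epsilon\|a-c\|$ for every anchor $a$. Define the convex function
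$$\mathrm{Dev}(u)=\sup_{(c,c')\text{ close}}\big|\langle u-w,e^z_{c,c'}\rangle\big| .$$
The algorithm never has to evaluate it.

**Lemma 4.** For some $s=(k/\epsilon)^{O(1)}$, the weight vector $u$ of a sample of size $s$ satisfies $\mathbb E\,\mathrm{Dev}(u)\le\epsilon^z/(20k)$.

**Theorem 2.** Let $P\subset\mathbb R^d$ satisfy Assumption 1. After rescaling $\epsilon$ by a constant, Algorithm 1 returns, with probability at least $0.9$, an $\epsilon$-coreset of size at most $\ell K$, where
$$K=(k/\epsilon)^{O(k\min\{d,\epsilon^{-2}\})}.$$
It solves at most $K$ fair assignment programs and otherwise uses $\mathrm{poly}(n,d,\ell,K)$ arithmetic operations.

*Proof.* Over all shifts $r$, each $x_t+r$ visits every point exactly once. Hence $\sum_rp_rv_r=w$ at the start of Step 5.

In each iteration, $\delta$ exists because there are more unknowns than equations. It has entries of both signs, so the segment is bounded. The iteration preserves all the equations and removes at least one nonzero entry of $p$. The output is therefore always a dual coreset for $F^k$. Its size is at most $s(Q+1)$, and
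$$Q=O(k\ell|F|^k)+(k/\epsilon)^{O(1)}.$$
Lemma 3 gives the stated size and running time.

It remains to check (2). Each shift is distributed as a sample. Conditionally on all the samples, the final $p_r$ has mean $1/n_1$. By convexity and Lemma 4,
$$\mathbb E\,\mathrm{Dev}(v)\le\mathbb E\sum_rp_r\mathrm{Dev}(v_r)=\frac1{n_1}\sum_r\mathbb E\,\mathrm{Dev}(v_r)\le\frac{\epsilon^z}{20k}.$$
Let $u_0$ be the weight vector of the pilot sample. By Markov's inequality, $\mathrm{Dev}(u_0)+\mathrm{Dev}(v)\le\epsilon^z/k$ with probability at least $0.9$.

By Lemma 3, each pair $(c,\pi(c))$ is close, and its excess $e$ vanishes on $Z$. Thus
$$\langle w,e^z\rangle\le\mathrm{Dev}(u_0),\qquad\langle v,e^z\rangle\le\mathrm{Dev}(u_0)+\mathrm{Dev}(v).$$
This proves (2), and Theorem 1 applies. ∎

## 5 Lower Bounds

A size of at least $\ell$ is necessary, since disjoint groups with $\beta_j>0$ must all be represented. We now show that the exponential term is necessary too, even for constant fairness bounds.

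**Theorem 3.** There is an absolute constant $\kappa>0$ such that the following hold for all $k\ge3$, all $\ell$ and all $\epsilon\le\kappa$, with $\beta_j=1/4$ and $\alpha_j=1$.

(i) Some Euclidean instance has no $\epsilon$-coreset of size below $\kappa\,2^{\kappa\min\{\ell,k/\epsilon^2\}}$.

(ii) Some instance in a metric space of $2^{O(\ell)}$ points has no $\epsilon$-coreset of size below $\kappa\,2^{\kappa\ell}$.

The same bounds hold for the number of bits in any summary that approximates all fair costs.

*Proof.* We start with (i). Let $m$ be the largest even number not exceeding $\min\{\ell,(145\epsilon)^{-2}\}$. Put $k'=\min\{k-2,\lfloor\ell/m\rfloor\}$ and $N=k'm$. We may assume that $\min\{\ell,k/\epsilon^2\}$ exceeds a large constant, and then $N=\Omega(\min\{\ell,k/\epsilon^2\})$. Since groups and centers can be duplicated, we may also assume $\ell=N$ and $k=k'+2$.

**A code.** Divide $[N]$ into blocks $I_1,\dots,I_{k'}$ of size $m$, and divide each block into pairs. A *transversal* contains one element of each pair. For a transversal $Y$, put $Y_0=Y$ and $Y_i=Y\triangle I_i$. These are also transversals.

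Fix two complementary transversals $T_1,T_2$. There is a family $\mathcal U$ of $\lceil e^{N/40}\rceil$ transversals with
$$|T\cap Y_i|\le3N/8\quad\text{for all }Y\in\mathcal U,\ \ 0\le i\le k',\ \ T\in(\mathcal U\setminus\{Y\})\cup\{T_1,T_2\}.\tag{3}$$
Indeed, for random transversals each condition fails with probability at most $e^{-N/16}$ by Hoeffding's inequality, and a union bound applies.

**The instances.** Put $\gamma=2^{z/2}/(3\sqrt m)$ and $\Lambda=\gamma N/2$. Since $N$ is large, $\Lambda\ge4\cdot2^{z/2}$. Let $x_1,\dots,x_N,c_0$ be orthonormal vectors. Let $q$ be orthogonal to them, with $(1+\|q\|^2)^{z/2}=\Lambda/2$.

For $\mathcal V\subseteq\mathcal U$, the instance $P_{\mathcal V}$ contains:

- each point $x_j$, with weight 1, in group $j$ only;
- a *reservoir* at the origin, with weight $(N-2)/3$, in all groups;
- for each $T\in\mathcal V$, a *helper* at $q$, with weight 1 and type $T$;
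- two further helpers at $q$, with types $T_1,T_2$ and weight $|\mathcal U|$ each.

Tripling the weights gives an unweighted multiset. The helpers form a fair cluster, and so do the remaining points. Hence Assumption 1 holds.

For $Y\in\mathcal U$, the query $C_Y$ consists of $q$, $c_0$, and the unit vectors
$$c_i=\frac1{\sqrt m}\Big(\sum_{j\in I_i\cap Y}x_j-\sum_{j\in I_i\setminus Y}x_j\Big),\qquad i\in[k'].$$
For $j\in I_i$, the squared distance $\|x_j-c_i\|^2$ is $2-2/\sqrt m$ if $j\in Y$, and $2+2/\sqrt m$ if not. All other squared distances $\|x_j-c_i\|^2$ equal 2. With $b_j=\min_{0\le i\le k'}\|x_j-c_i\|^z$, it follows that
$$\|x_j-c_i\|^z\ge b_j+\gamma\,\mathbf 1[j\in Y_i]\qquad(0\le i\le k').\tag{4}$$
Let $B=\sum_jb_j+(N-2)/3$. This number does not depend on $Y$.

**If $Y\in\mathcal V$, the cost is at most $B+\Lambda/3$.** For $i\ge1$, give $c_i$ the $m/2$ points indexed by $I_i\cap Y$ and reservoir weight $m/6$. The reservoir is a quarter of this cluster, so the cluster is fair.

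Give $c_0$ the other $N/2$ points $x_j$, the remaining reservoir weight $N/6-2/3$, and weight $2/3$ of the helper $Y$. This cluster has weight $2N/3$, and every group has weight at least $N/6$ in it.

The remaining helpers stay at $q$, where $T_1$ and $T_2$ ensure fairness. The total cost is $B+\frac23\cdot\frac\Lambda2$.

**If $Y\notin\mathcal V$, the cost is at least $B+\Lambda/2$.** In Proposition 1, put the multiplier $\gamma$ on the lower constraint of group $j$ at $c_i$ whenever $j\in Y_i$. Set all other multipliers to zero. The multipliers at each $c_i$ sum to $\Lambda$, and we obtain:

- $h(x_j)\ge\min\{b_j+\Lambda/4,\ \Lambda/2\}=b_j+\Lambda/4$, by (4);
- $h=1-3\Lambda/4$ at the reservoir;
- $h=0$ at each helper $T$, because $\Lambda/2+\Lambda/4-\gamma|T\cap Y_i|\ge0$ by (3).

The weighted sum is at least $B+\frac N4\Lambda-\frac{N-2}4\Lambda=B+\Lambda/2$.

**Counting.** Put $\tau=B+5\Lambda/12$. We have $B+\Lambda/2\le12\sqrt m\,\Lambda$ and $\epsilon<1/(144\sqrt m)$. So any $(1\pm\epsilon)$-approximation of the cost of $C_Y$ is at most $\tau$ exactly when $Y\in\mathcal V$. A summary therefore determines $\mathcal V$, which requires $\Omega(|\mathcal U|)$ bits.

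Coresets have real weights, so they need a further argument. After merging identical copies, all instances are subsets of the same set of at most $2^N$ points. Fix a support $S$ of size at most $s\le2^N$. By Proposition 1, $\mathrm{cost}_v(C_Y)\le\tau$ holds exactly when
$$\sum_{x\in S}v(x)\min_{c\in C_Y}\{\eta\|x-c\|^z+\lambda_c^\top f(x)\}\le\eta\tau$$
for all $(\eta,\lambda)$ in the standard simplex of dimension $2kN$.

At most $sk^2$ hyperplanes, independent of $v$, cut this simplex into cells on which every minimum is linear. It suffices to check the vertices of these cells. Their number is at most $(sk^2+2kN+1)^{2kN}=2^{O(N^3)}$.

Over all $Y$, the set $\mathcal V$ is thus determined by the signs of $2^{O(N^3)}$ affine functions of at most $s$ variables. These have $2^{O(sN^3)}$ sign patterns, and there are $2^{O(sN)}$ supports. If all $2^{|\mathcal U|}$ instances have coresets of size at most $s$, then $s=\Omega(|\mathcal U|/N^3)=2^{\Omega(N)}$.

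For (ii), take $k'=1$ and $N=m=2\lfloor\ell/2\rfloor$. Put $\gamma=2^z/4$ and $\Lambda=\gamma N/2$. The space has one center $c_1=c_1(Y)$ for each $Y\in\mathcal U$. Its distance to $x_j$ is $3/2$ if $j\in Y$, and $5/2$ otherwise. The point $q$ is at distance $(\Lambda/2)^{1/z}$ from all other points, and the remaining distances are 2.

This is a metric, and (4) holds. The reservoir now costs $2^z$ per unit, and $B$ changes accordingly. We have $\Lambda\ge4\cdot2^z$ and $B+\Lambda/2\le12\Lambda$. The same proof then works for every $\epsilon<1/144$. ∎

## 6 Coresets with Small Violations

Slack in the group counts confines the multipliers to a norm ball, much as the Wasserstein radius bounds the multiplier in [11]. Independent sampling is then enough.

**Definition 3 (Relaxed universal coreset).** A vector $v\ge0$ is a relaxed universal $\epsilon$-coreset if, for every $C$ and every assignment $\sigma$, some assignment $\sigma'$ satisfies
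$$\mathrm{cost}_v(C,\sigma')\le(1+\epsilon)\,\mathrm{cost}_w(C,\sigma),\qquad\sum_i|M_{ij}(v,\sigma')-M_{ij}(w,\sigma)|\le\epsilon|G_j|\quad(0\le j\le\ell),$$
and the same holds with $v$ and $w$ exchanged.

This definition does not involve $\alpha$ or $\beta$, so one coreset serves all fairness bounds.

**Theorem 4.** Let $P$ lie in $\mathbb R^d$, or in a metric space of at most $n$ points, in which case we set $d=1$. Put $L=\min\{\ell,\ n/\min_j|G_j|\}$. With probability at least $0.9$, importance sampling gives a relaxed universal $\epsilon$-coreset of size
$$O\Big(\frac{k(k+L)}{\epsilon^2}\Big(k\log(2k\ell)+d\log\frac n\epsilon\Big)\Big).$$

## 7 Conclusion

For fixed $k$ and $\epsilon$, the optimal size of a Euclidean fair coreset is linear in the number of overlapping groups. In general metrics it is exponential, and a small violation brings it back to nearly linear.

Two quantitative gaps remain in the Euclidean case. Our exponents differ by a factor $\log(k/\epsilon)$, and our lower bound gives the maximum of $\ell$ and the exponential term rather than their product. Our results concern fractional assignments, and they do not address the exact integral objective.

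## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 2

We remove the centers at idle distances from $A$ one at a time. Suppose the current centers satisfy $b(C)\le1/\theta$. Let $c\in C$ have nearest anchor $a$, and suppose $r=\|c-a\|$ is idle.

Every anchor is either within $\theta^2r$ of $a$, in which case we call it *near*, or farther than $r/\theta$ from $a$. We divide the points into three classes.

- *Middle* points have $\rho(x)\in[\theta r,r/\theta]$. This interval lies in a gap, so $\sum_{\text{middle}}v(x)r^z\le\theta^{-z}\theta^{2z}=\theta^z$.
- *Inner* points have $\rho(x)<\theta r$ and a near anchor.
- All other points are *outer*. They satisfy $\Delta(x,c)\ge r/\theta-r\ge r/(2\theta)$.

Consider replacing $c$ by a point $c^*$ with $\|c^*-a\|\le2\theta r$. Each distance changes by at most $2r$. For outer points this is at most $4\theta\Delta(x,c)$. For inner points the distance decreases, since
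$$\|x-c^*\|\le4\theta r\le(1-\theta)r\le\|x-c\|.$$
Applying Minkowski's inequality to each fair assignment, the new centers $C^*$ satisfy
$$R_v(C^*)\le R_v(C)+4\theta(R_v(C)+1)+2\theta.\tag{5}$$
The numbers $W_t^{-1/z}$ are critical, so one of the following cases holds.

*Case 1: every near anchor has $W_t^{-1/z}>r/\theta$.* Choose $c^*=a$. Now $\sum_{\text{inner}}v(x)r^z\le k\theta^z$, so the changes in distance are controlled on all three classes. Minkowski's inequality gives
$$|R_v(C^*)-R_v(C)|\le4\theta(R_v(C)+1)+(2+k)\theta.$$

*Case 2: some near anchor has $W_t^{-1/z}<\theta^2r$.* Then $\mathrm{dist}(a_t,C)\le b(C)W_t^{-1/z}<\theta r$. Hence another center $c^*\in C$ lies within $2\theta r$ of $a$. Delete $c$. By Claim 1, this has the same effect on the cost as replacing $c$ by $c^*$, and it cannot decrease the cost. The increase is bounded by (5).

In both cases the choice is independent of $v$, and the number of centers at idle distances drops by one. Moreover, $R_v+1$ changes by a factor in $1\pm7k\theta=1\pm\epsilon/(2k)$. There are at most $k$ steps, so the accumulated factor stays in $1\pm\epsilon$.

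By Claim 3, throughout the process we have $b\le R_w+1\le(1+\epsilon)(1/\epsilon+2)\le1/\theta$, as each step requires. At the end we duplicate centers to restore a $k$-tuple. ∎

### A.2 Proof of Lemma 3

If $c\in Z\cup A$, set $\pi(c)=c$. Otherwise let $y$ be the point of $Z\cup A$ nearest to $c$, and write $c=y+ru$ with $\|u\|=1$. Let $E$ consist of the unit vectors $\pm(x-y)/\|x-y\|$, for $x\in Z\cup A$ with $x\ne y$. We look for a unit vector $u'$ with
$$|(u-u')^\top\omega|\le\xi\qquad\text{for all }\omega\in E.$$

One way is to take $u'$ from a $\xi$-net of the sphere, which leaves $(1/\xi)^{O(d)}$ choices.

Another way starts from $\hat u=0$. While some $\omega\in E$ has $(u-\hat u)^\top\omega>\xi$, replace $\hat u$ by the projection of $\hat u+\xi\omega$ onto the unit ball. Each step decreases $\|u-\hat u\|^2$ by at least $\xi^2$. So there are at most $\xi^{-2}$ steps and at most $(|E|+1)^{\xi^{-2}}$ outcomes. We use the additional coordinate to complete $\hat u$ to a unit vector $u'$.

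For $x\in Z\cup A$, we have $r\le\|x-c\|$ and $\|x-y\|\le2\|x-c\|$. Therefore
$$\big|\|x-c\|^2-\|x-y-ru'\|^2\big|=2r\,|(x-y)^\top(u-u')|\le4\xi\|x-c\|^2,$$
and the two distances differ by at most $4\xi\|x-c\|$.

Finally, let $j=\lfloor\log_2\mathrm{dist}(c,A)\rfloor$, so that $r<2^{j+1}$. Round $r$ down to a multiple $r'$ of $\xi2^j$, and set $\pi(c)=y+r'u'$. This adds an error of at most $\xi2^j\le\xi\Delta(x,c)$. Enumerating $y$, $j$, $r'$ and $u'$ gives $F$. ∎

### A.3 Proof of Lemma 4

For a close pair, the triangle inequality through $a(x)$ gives
$$\big|\|x-c\|-\|x-c'\|\big|\le5\epsilon\Delta(x,c)+2\rho(x).$$
Consequently
$$e_{c,c'}(x)\le\big(2\rho(x)-\epsilon\Delta(x,c)\big)_+,\qquad\Delta(x,c')\le4\Delta(x,c).\tag{6}$$
The quantity $\langle u,e_{c,c'}^z\rangle$ is the sample mean of $\psi_{c,c'}=n_1w\,e_{c,c'}^z$, whose expectation is $\langle w,e^z_{c,c'}\rangle$. By (1) and (6), these functions take values in $[0,2^{z+1}]$.

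We cover this class on a fixed sample $Z$. Closeness gives $\mathrm{dist}(c',A)\in[\frac12,\frac32]\,\mathrm{dist}(c,A)$. Hence Lemma 3, applied in $\mathbb R^{d+1}$ with the scales $\mathcal J+\{-1,0,1\}$, rounds both $c$ and $c'$. We use it with an accuracy $\xi\le1/15$ chosen below.

Consider two close pairs $(c_1,c_1')$ and $(c_2,c_2')$ with the same rounded images, and let $x\in Z$. By Lemma 3, $\Delta(x,c_1)$ and $\Delta(x,c_2)$ are within a factor 2 of each other.

If either excess is nonzero at $x$, then (6) bounds $\Delta(x,\cdot)$ by $16\rho(x)/\epsilon$ at all four centers. Lemma 3 then shows that the two excesses differ by $O(\xi/\epsilon)\rho(x)$. By (1) and (6), the two functions $\psi$ differ by $O(\xi/\epsilon)$ on $Z$.

Choosing one pair for each pair of images thus gives a uniform $O(\xi/\epsilon)$-cover on $Z$. Symmetrization and the sub-Gaussian maximal inequality yield
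$$\mathbb E\,\mathrm{Dev}(u)=O\left(\frac\xi\epsilon+\sqrt{\frac{\log(|\mathcal J|+1)+\xi^{-2}\log((s+k)/\xi)}{s}}\right).$$
Take $\xi$ to be a small constant times $\epsilon^{z+1}/k$, and take $s$ to be a sufficiently large polynomial in $k/\epsilon$. ∎

### A.4 Proof of Theorem 4

Let $V(C)=\sum_x\mathrm{dist}(x,C)^z$. We use three known facts.

- **Sensitivities [18].** From a constant-factor solution one can compute $\zeta_0(x)\le1$ with $\sum_x\zeta_0(x)=O(k)$ and $\mathrm{dist}(x,C)^z\le\zeta_0(x)V(C)$ for all $C$.
- **Vector contraction [14].** For 1-Lipschitz maps $H_t:\mathbb R^k\to\mathbb R$, any family of vector sequences $(y_t)$, and independent random signs $\chi$,
$$\mathbb E\sup_y\sum_t\chi_tH_t(y_t)\le\sqrt2\,\mathbb E\sup_y\sum_{t,i}\chi_{ti}y_{ti}.$$
- **Concentration [4].** Suppose a class of functions is bounded by $b$ and has second moments at most $\nu$. With probability at least $1-e^{-t}$, the largest deviation $D$ of its $s$-sample means satisfies $D\le2\mathbb ED+O(\sqrt{\nu t/s}+bt/s)$.

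**The dual region.** For a real $k\times(\ell+1)$ matrix $\lambda$, put $\|\lambda\|=\sum_j\max_i|\lambda_{ij}|$. Let $\mathcal H$ be the class of functions
$$h(x)=\min_i\Big\{\eta\,\mathrm{dist}(x,c_i)^z+\sum_j\lambda_{ij}\frac{g_j(x)}{|G_j|}\Big\},\qquad\eta\ge0,\quad\eta V(C)\le2,\quad\|\lambda\|\le1 .$$
We claim that it suffices to have $|\langle v-w,h\rangle|\le\epsilon$ for all $h\in\mathcal H$.

Fix $C$, $\sigma$ and any $T>\mathrm{cost}_w(C,\sigma)$. Consider
$$\min_{\sigma'}\ \max_{\eta\ge0,\ \eta T+\|\lambda\|\le1}\ \Big\{\eta\big(\mathrm{cost}_v(C,\sigma')-T\big)+\sum_{i,j}\lambda_{ij}\frac{M_{ij}(v,\sigma')-M_{ij}(w,\sigma)}{|G_j|}\Big\}.$$
The inner maximum is the larger of the relative excess cost over $T$ and the worst relative error of a group.

Exchange the minimum and the maximum by the minimax theorem. The terms containing $\sigma'$ have minimum $\langle v,h\rangle$, and the subtracted terms total at least $\langle w,h\rangle$. Since $T>V(C)$, we have $h\in\mathcal H$. The value is therefore at most $\epsilon$. Letting $T$ decrease to $\mathrm{cost}_w(C,\sigma)$ gives the required $\sigma'$ by compactness.

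For the reverse direction, the choice $\lambda=0$ shows that the unconstrained cost under $v$ is at least $V(C)/2$. So $\eta V(C)\le2$ holds again, and the same argument applies.

**Sampling.** Let $\zeta(x)=\zeta_0(x)+\max_jg_j(x)/|G_j|$ and $S=\sum_x\zeta(x)$. Then $S=O(k+L)$ and $S\le2n$. Draw $s$ independent points $x_1,\dots,x_s$ with probabilities $\zeta(x)/S$, and give each draw the weight $S/(s\zeta(x))$.

Every $h\in\mathcal H$ is at most $2\zeta$, and each term $\sum_j\lambda_{ij}g_j/|G_j|$ has absolute value at most $\zeta$. Hence capping $\eta\,\mathrm{dist}(x,c_i)^z$ at $3\zeta(x)$ does not change $h$.

Round the capped values down to multiples of $\epsilon\zeta(x)/(4S)$. Since $\langle v,\zeta\rangle=\langle w,\zeta\rangle=S$, each of $\langle v,h\rangle$ and $\langle w,h\rangle$ changes by at most $\epsilon/4$.

There are only $(n/\epsilon)^{O(kd)}$ rounded arrays. In a finite metric, this holds because the entries are monotone in $\eta$ for each $C$. In $\mathbb R^d$, the entries for one center $c$ are determined by $O(nS/\epsilon)$ affine inequalities in the $d+2$ variables $\eta^{2/z}(1,c,\|c\|^2)$.

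Fix one array. The rounded functions satisfy $|h|\le2\zeta$ and $\sum_x|h(x)|\le3$. The sampled terms $Sh/\zeta$ are therefore bounded by $2S$ and have second moment at most $6S$.

Let $D=\sup_{\|\lambda\|\le1}|\langle v-w,h\rangle|$. The minimum of $k$ numbers is 1-Lipschitz. Symmetrization, vector contraction and Bernstein's inequality give, for $s\ge S\log(2k\ell)$,
$$\mathbb ED=O(k)\cdot\mathbb E\max_{i,j}\Big|\frac1s\sum_t\chi_{ti}\frac{S\,g_j(x_t)}{\zeta(x_t)|G_j|}\Big|=O\Big(k\sqrt{\frac{S\log(2k\ell)}s}\Big).$$
Here we used that each summand is bounded by $S$ and has second moment at most $S$.

Finally, apply the concentration bound with $t=O(kd\log(n/\epsilon))$, and take a union bound over the arrays. For the stated $s$, with probability at least $0.9$, every array has $D\le\epsilon/2$. Adding the rounding error completes the proof. ∎
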